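# Beating the random partition for capacitated max k-cut with small, unequal capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** In the capacitated max $k$-cut problem, the vertices of a weighted graph are split into $k$ subsets of bounded sizes so as to cut as much weight as possible. Let $\pi_1\ge\dots\ge\pi_k$ be the subsets' shares of the total capacity, and let $q=\sum_i\pi_i^2$. A random partition attains the ratio $1-q$. As $\pi_1\to0$, we obtain the ratio $1-q+(1-o(1))\Delta$, where
$$\Delta=\max\Big\{2q\sum_i\pi_i^2\ln\frac1{\pi_i},\ \ c_*\,q\,\pi_1^2\ln^2\frac1{\pi_1}\Big\},\qquad c_*=6.17\ldots$$
The algorithm is randomized and runs in polynomial time for each fixed $k$. A version that is also polynomial in $k$ retains a quarter of this advantage. Under the Unique Games Conjecture, $\Delta$ is optimal up to a constant factor whenever $\pi_1$ is small, and each of the constants $2$ and $c_*$ is optimal for an explicit range of capacities. For small shares, this also locates the imbalance at which the ratio $1-1/k$ ceases to be attainable.

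## 1 Introduction

An instance of capacitated max $k$-cut consists of a graph with non-negative edge weights and capacities $s_1\ge\dots\ge s_k$ whose sum is at least the number of vertices. A solution places at most $s_i$ vertices in the $i$-th subset. Its value is the weight of the edges that join different subsets. We call $\pi_i=s_i/\sum_js_j$ the *share* of subset $i$, and $\pi$ the *profile*. Throughout,
$$q=\sum_i\pi_i^2,\qquad \ell=\ln\frac1{\pi_1},\qquad M=\sum_i\pi_i^2\ln\frac1{\pi_i}.$$

Gaur, Krishnamurti and Kohli [10] state the ratio $1-1/k$ for a local search with arbitrary capacities. Their proof shows that a partition meeting their stopping rule cuts a $1-1/k$ fraction of the total weight. With unequal capacities such a partition need not exist. On a large complete graph that fills all the subsets, every solution cuts a fraction close to $1-q$, and $q>1/k$. (See also the erratum to [10].) A uniformly random partition attains the ratio $1-q$, and we know of no better guarantee for general profiles with small shares.

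We determine how far $1-q$ can be exceeded when $\pi_1$ is small. Put
$$\Delta_1=2qM,\qquad \Delta_2=c_*q\pi_1^2\ell^2,\qquad \Delta=\max\{\Delta_1,\Delta_2\},\qquad c_*=4\min_{z>0}\frac{e^z-1}{z^2}.$$
Theorem 1 gives the ratio $1-q+(1-o(1))\Delta$ as $\pi_1\to0$, in polynomial time for each fixed $k$. Theorem 2 assumes the Unique Games Conjecture and shows that $1-q+O(\Delta)$ is best possible for every profile with small shares. It also shows that $\Delta_1$ is asymptotically exact when $\pi_1^2\ell=o(q)$, and that $\Delta_2$ is asymptotically exact when all but at most $\ell$ shares are below $\pi_1^5$. These results are asymptotic. They give nothing new when one subset has a large constant share, and so do not improve the worst ratio over all profiles.

The algorithm starts with the fractional solution that spreads every vertex according to $\pi$. For each subset it draws a random perturbation that preserves the size of the subset and is negatively correlated across edges. It then combines these perturbations and rounds without loss. The term $\Delta_1$ comes from the first Hermite coefficient of a threshold function. The term $\Delta_2$ uses all the coefficients, and dominates when a few subsets are much larger than the rest.

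*Related problems.* Ageev and Sviridenko [1] obtain the ratio $1/2$ for all profiles by pipage rounding, which we use as our last step. For $k=2$, Raghavendra and Tan [17] obtain $0.85$ by conditioning a solution of the Lasserre hierarchy. We use that technique, found independently by Barak, Raghavendra and Steurer [5], in Lemma 5. Makarychev, Pittu and Vakilian [15] treat two subsets under several cardinality constraints. With equal capacities, the ratio $0.8776$ is known for $k=2$ [3], $0.795$ for $k=3$ [12], and $1-1/k+\Omega(k^{-3})$ in general [2].

Without capacities, Frieze and Jerrum [9] obtain $1-1/k+(2+o(1))\ln k/k^2$. Khot, Kindler, Mossel and O'Donnell [14] show that this is optimal under the Unique Games Conjecture [13]. Our formula reduces to this expression when the shares are equal. We borrow Hermite expansions from [9] and Gaussian thresholds from Karger, Motwani and Sudan [11]. Our hard instances are assembled from blocks produced by the reduction of [14]. Austrin and Stanković [4] use graphs with a similar density property for two subsets. A proof of the conjecture has recently been announced [16]; we keep it as a hypothesis.

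*Applications.* We give three examples, in which all claims of optimality or hardness assume the conjecture.

The first has two equally numerous kinds of subsets, with capacities in the proportion $2:3$. Here $q=1.04/k$, and the best ratio is $1-1.04/k+(2.1632+o(1))\ln k/k^2$.

The second has capacities proportional to $i^{-\theta}$, for a fixed $\theta\in[0,1]$. If $\theta<1/2$, the best advantage over $1-q$ is $(1+o(1))\Delta_1$, which has order $q^2\ell$. If $\theta>1/2$, it has the larger order $q^2\ell^2$.

The third concerns the ratio $1-1/k$ itself. The squared coefficient of variation of the capacities is $kq-1$. For small shares, $1-1/k$ stops being attainable when this quantity passes $(2+o(1))\ln k/k$ (Corollary 1).

## 2 A perturbation algorithm

Let $G=(V,E)$ be a graph without loops and with total weight $W>0$. We take the capacities to be integers between $1$ and $|V|$. We add isolated vertices until $n=|V|=\sum_is_i$. Let OPT be the optimal value and put $p=1-\mathrm{OPT}/W$.

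For a function $f$ on $V$, let $\nu(f)$ be its mean, and write $\nu(U)=|U|/n$ for a set $U$. For a function of two vertices, $\operatorname{avg}_V$ is its mean over all $n^2$ ordered pairs. Similarly, $\operatorname{avg}_E$ is its weighted mean over the edges, each taken in both directions. Let
$$e(f,f')=\operatorname{avg}_Ef(u)f'(v),\qquad d(f)=e(f,1).$$
A *fractional partition* is a family of functions $f_i\ge0$ with $\sum_if_i=1$ and $\nu(f_i)=\pi_i$. Its *cost* is $Q(f)=\sum_ie(f_i,f_i)$. The cost of an integral partition is the fraction of weight it leaves uncut. The constant partition $f_i=\pi_i$ has cost $q$.

We assume that $\pi_1$ is below a suitable absolute constant, and put $\varepsilon=1/\ell$. In this section and the next, $o(1)$ tends to zero with $\pi_1$, uniformly in the graph, in $k$ and in the other shares. We often use
$$\pi_1^2\le q\le\pi_1,\qquad q\ell\le M\le q\ln(1/q)\le2q\ell,\qquad 4\pi_1^4\le\Delta_1\le\Delta\le7q^2\ell^2. \tag{1}$$
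The bound $M\le q\ln(1/q)$ is Jensen's inequality with weights $\pi_i^2/q$.

Our relaxation has a unit vector $y_0$ and vectors $y_{ui}$. With $P(u,v)=\sum_i\langle y_{ui},y_{vi}\rangle$, it minimizes $\operatorname{avg}_EP$ subject to
$$\langle y_{ui},y_0\rangle=|y_{ui}|^2,\qquad\sum_i|y_{ui}|^2=1,\qquad\langle y_{ui},y_{vi}\rangle\ge0,\qquad\sum_uy_{ui}=s_iy_0. \tag{2}$$
An optimal partition gives a solution of value $p$, with every $y_{ui}\in\{0,y_0\}$. For any solution, define
$$x_i(u)=|y_{ui}|^2,\quad C(u,v)=\sum_ix_i(u)x_i(v),\quad\varphi=\sum_i\pi_ix_i,\quad\bar z_u=\bigoplus_i\big(y_{ui}-x_i(u)y_0\big).$$
Then $x$ is a fractional partition, and
$$\nu(P(u,\cdot))=\varphi(u)\le\pi_1,\qquad\nu(\varphi)=q,\qquad\langle\bar z_u,\bar z_v\rangle=P(u,v)-C(u,v),\qquad\sum_u\bar z_u=0. \tag{3}$$

Let $I=\{i:\pi_i\ge\pi_1^3\}$. A *perturbation* for subset $i\in I$ is a random function $h=F-1-R$ on $V$ such that $\nu(h)=0$ always and, for every $u$,
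$$0\le F(u)\le\frac{\ell^{-10}}{\pi_i},\quad \mathbb EF(u)=1,\quad \mathbb ER(u)=0,\quad\Pr[|R(u)|>\varepsilon]\le\pi_1^{50},\quad \mathbb ER(u)^4\le\pi_1^{-12}.$$
Thus $F$ is a random density and $R$ is a small correction that restores its mean. We write $D(h)=\mathbb E\,e(h,h)$.

*Initialization.* Solve (2). In the slower version of the algorithm, also compute the solution of Lemma 5.

*Perturbation step.* For each construction in Section 3, draw independent perturbations $h_i$ for $i\in I$. Set $h_i=0$ for $i\notin I$, and form
$$f_i=\pi_i\big(1+(1-3\varepsilon)(h_i-\bar h)\big),\qquad\bar h=\sum_j\pi_jh_j. \tag{4}$$
Repair any negative entries as in Lemma 2.

*Termination.* Take the cheapest of these fractional partitions and the two deterministic ones in (5) and (7). Round it by Lemma 1.

As is customary, we treat semidefinite programs and Gaussian samples as exact. Inverse-polynomial accuracy suffices, because $\Delta\ge k^{-4}$.

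## 3 Worst-case analysis

**Theorem 1** *As $\pi_1\to0$, capacitated max $k$-cut has randomized algorithms that always respect the capacities and return a solution of expected value at least*

(a) $\big(1-q+(1-o(1))\Delta\big)\,\mathrm{OPT}$, *in time $n^{\mathrm{poly}(k)}$;*

(b) $\big(1-q+(1-o(1))\max\{\Delta_1/4,\Delta_2\}\big)\,\mathrm{OPT}$, *in time polynomial in $n$ and $k$.*

We begin with the rounding step, which is that of [1].

**Lemma 1** *A fractional partition can be made integral in polynomial time without increasing its cost.*

*Proof* Join vertex $u$ to subset $i$ when $0<f_i(u)<1$. The sums $\sum_if_i(u)$ and $\sum_uf_i(u)$ are integers, so this bipartite graph has no node of degree one. If it has an edge, it therefore has a simple cycle. Add $\theta$ and $-\theta$ alternately along the cycle. Each affected $f_i$ changes by $\theta(1_u-1_v)$ for some $u\ne v$, and $e(1_u-1_v,1_u-1_v)\le0$. Hence the cost is concave in $\theta$. At one end of the feasible interval the cost is no larger, and one more entry is integral. ∎

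We say that a procedure *gains* $\Gamma$ if it returns a fractional partition with
$$\mathbb EQ\le q-(1-o(1))\Gamma+o(1)\,p.$$
Put $\alpha=1-q+(1-o(1))\Gamma$, so that $\alpha\ge1/2$. After Lemma 1, the expected value is at least $(\alpha-o(1)p)W\ge\alpha(1-p)W=\alpha\,\mathrm{OPT}$. It therefore suffices to gain the amounts in Theorem 1.

**Lemma 2** *Given independent perturbations $h_i$, $i\in I$, the family (4) can be repaired in polynomial time to a fractional partition with*
$$\mathbb EQ\le q+\sum_{i\in I}\omega_i\pi_i^2D(h_i)+O(\pi_1^8),\qquad\omega_i=(1-3\varepsilon)^2(1-2\pi_i+q)=1-o(1).$$

*Proof* The family (4) satisfies $\sum_if_i=1$ and $\nu(f_i)=\pi_i$. The $h_i$ are independent and have mean zero at each vertex, so
$$\mathbb E\,e(h_i-\bar h,h_i-\bar h)=(1-2\pi_i)D(h_i)+\sum_j\pi_j^2D(h_j).$$
Summing gives $\mathbb EQ(f)=q+\sum_{i\in I}\omega_i\pi_i^2D(h_i)$.

Call $u$ *bad* if $|R_i(u)|>\varepsilon$ for some $i$, or if $\sum_{i\in I}\pi_i(F_i(u)-1)>\varepsilon$. At any other vertex, $h_i\ge-1-\varepsilon$ and $\bar h\le2\varepsilon$, so every $f_i$ is non-negative. The variables $\pi_iF_i(u)$ are independent, lie in $[0,\ell^{-10}]$, and have total mean at most $1$. Since $|I|\le\pi_1^{-3}$, Chernoff's bound gives
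$$\Pr[u\text{ is bad}]\le\pi_1^{47}+e^{-\ell^8/3}\le2\pi_1^{47}.$$
Let $Y(u)=2\max_i|h_i(u)|$ if $u$ is bad, and $Y(u)=0$ otherwise. We have $\mathbb E\max_ih_i(u)^4=O(\pi_1^{-15})$. The Cauchy–Schwarz inequality then gives $\mathbb EY(u)^2=O(\pi_1^{16})$.

Obtain $\tilde f$ by replacing $f_i(u)$ with $\pi_i$ at all bad vertices. Then $|f_i-\tilde f_i|\le\pi_iY$, and so
$$|Q(f)-Q(\tilde f)|\le2d(Y)+e(Y,Y),\qquad\nu(\tilde f_i)\le\pi_i(1+\nu(Y)).$$
It follows that
$$f_i'=\pi_i+\frac{\tilde f_i-\nu(\tilde f_i)}{1+\nu(Y)}$$
is a fractional partition. At each vertex it is a mixture of $\tilde f$, with weight $1/(1+\nu(Y))$, and another probability vector. Hence $Q(f')\le Q(\tilde f)+2\nu(Y)$. All the error terms have expectation $O(\pi_1^8)$. ∎

The subsets outside $I$ contribute at most $\pi_1^3=o(q)$ to $q$. So if all the $h_i$ are copies of one perturbation $h$, the sum in Lemma 2 equals $(1-o(1))qD(h)$. By (1), the term $O(\pi_1^8)$ is always negligible.

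The next lemma handles solutions in which vertices of high degree favor the smaller subsets. From now on, $g$ is a standard Gaussian vector.

**Lemma 3** *Given a solution of (2) with value at most $2p$ and with $d(\varphi)<(1-\varepsilon)q$, we can gain $\Delta$ in polynomial time.*

*Proof* Suppose first that $Q(x)\le q\ell^8$. Take
$$f_i=\pi_i+\theta(x_i-\pi_i),\qquad\theta=1/(2\ell^9). \tag{5}$$
Then
$$Q(f)=q+2\theta(d(\varphi)-q)+\theta^2\big(Q(x)-2d(\varphi)+q\big)\le q-\frac q{2\ell^{10}}\le q-\Delta.$$
Otherwise take $h(u)=\ell^{-2}\langle g,\bar z_u\rangle$. By (3) and $|\bar z_u|\le1$, this is a perturbation with $F=1$ and $R=-h$. It has
$$D(h)=\ell^{-4}\big(\operatorname{avg}_EP-Q(x)\big)\le2\ell^{-4}p-q\ell^4.$$
By Lemma 2 we gain $q^2\ell^4\ge\Delta$. ∎

We next build perturbations from vectors that are nearly orthogonal across edges. Their threshold events are nearly independent across edges, but positively correlated for random pairs of vertices. Restoring the mean turns this difference into a gain.

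**Lemma 4** *Let $\pi_1^{-0.3}\le B\le\ell^{-10}/\pi_1$ and $t=\sqrt{2\ln(B/2)}$. There are numbers $\kappa_1,\kappa_2,\ldots\ge0$, with $\sum_m\kappa_m\le B$ and $\kappa_m=(1+o(1))t^{2m}/m!$ for each fixed $m$, that have the following property.*

*Let each $z_u$ be a unit vector or zero. Suppose that the matrix $\rho(u,v)=\langle z_u,z_v\rangle$ has non-negative entries and no eigenvalue above $2s_1$. Put*
$$b_1(u)=\kappa_1\nu(\rho(u,\cdot)),\qquad b_2(u)=\sum_{m\ge2}\kappa_m\nu(\rho(u,\cdot)^m).$$
*Let $\psi\ge0$ satisfy $\nu(\psi)=1$ and $\max\psi\le\ell^{-4}(\pi_1B)^{-1/2}$. Then we can sample in polynomial time a perturbation $h$, valid for every $i\in I$, with*
$$D(h)\le B\operatorname{avg}_E\rho-2d(b_1)+\nu(b_1)-2e(b_2,\psi)+\nu(b_2)e(\psi,\psi). \tag{6}$$

*Proof* Let $N$ be standard normal. Let $\chi(s)$ be the multiple of $\min\{1,e^{t(s-t)}\}$ with $\mathbb E\chi(N)=1$. The event $N\le t$ contributes $e^{-t^2/2}/2=1/B$ to the mean of this minimum. Hence $0<\chi\le B$, and $0\le\chi'\le t\chi$ almost everywhere.

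Let $\kappa_m=(\mathbb E\chi(N)H_m(N))^2/m!$, where $H_m$ is the monic Hermite polynomial. Then $\sum_{m\ge1}\kappa_m=\operatorname{Var}\chi(N)\le B$. The product of $\chi$ and the normal density is a probability density, and is at most twice the density of $N+t$. Therefore $\mathbb E\chi(N)H_m(N)=t^m(1+O_m(1/t))$.

Set $F(u)=\chi(\langle g,z_u\rangle)$ if $z_u\ne0$, and $F(u)=1$ otherwise. The Hermite expansion gives
$$\operatorname{Cov}(F(u),F(v))=\sum_{m\ge1}\kappa_m\rho(u,v)^m\le B\rho(u,v).$$
Write $\nu(F)-1=X_1+X_2$, where $X_1=\sqrt{\kappa_1}\,n^{-1}\sum_u\langle g,z_u\rangle$ is the part of Hermite degree one. Then $X_1$ and $X_2$ are uncorrelated. For $j=1,2$ we have $\operatorname{Cov}(F(u),X_j)=b_j(u)$ and $\operatorname{Var}X_j=\nu(b_j)$. Take $R=X_1+\psi X_2$ and $h=F-1-R$. Then $\nu(h)=0$, and expanding $\mathbb Eh(u)h(v)$ gives (6).

It remains to bound $R$. As a function of $g$, the mean $Z=\nu(F)$ satisfies
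$$|\nabla Z|^2\le\frac{2s_1}{n^2}\sum_ut^2F(u)^2\le2\pi_1t^2BZ.$$
Since $t^2\le2\ell$, the function $\sqrt Z$ is Lipschitz with constant $\lambda=\sqrt{\pi_1B\ell}\le\ell^{-4}$. The Gaussian Poincaré inequality and $\mathbb EZ=1$ give $1-\lambda^2\le(\mathbb E\sqrt Z)^2\le1$. Gaussian concentration then gives $|Z-1|\le6\lambda\ell$, except with probability $2e^{-\ell^2/2}$. Also, $X_1$ is normal with variance at most $2\pi_1B$.

Thus, except with probability $4e^{-\ell^2/2}\le\pi_1^{50}$, both $|X_1|$ and $|X_2|$ are at most $\ell^2\sqrt{\pi_1B}$. In that event $|R|\le2\ell^{-2}\le\varepsilon$. Finally, $|Z-1|\le B$ gives $\mathbb ER(u)^4=O((B\max\psi)^4)=O(\pi_1^{-4})$. ∎

*Proof of Theorem 1(b)* Take an optimal solution of (2). The unit vectors $\bigoplus_iy_{ui}$ have Gram matrix $P$, whose row sums are at most $s_1$ by (3). They satisfy the hypotheses of Lemma 4, even if some of them are replaced by zero. Note also that $qB\le\ell^{-10}$ in that lemma. So whenever $\rho\le\ell^4P$ on the edges, the first term of (6) adds only $o(1)p$ to the cost.

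**Case 1: $q>\pi_1^{1.01}$.** Here $\Delta_2=o(\Delta_1)$, and $\Delta_1\le2.02q^2\ell$ by (1). By Lemma 3 we may assume that $d(\varphi)\ge(1-\varepsilon)q$. Apply Lemma 4 with $z_u=\bigoplus_iy_{ui}$ and $B=\pi_1^{-0.3}$. Then
$$b_1=\kappa_1\varphi,\qquad\kappa_1=(0.6+o(1))\ell,\qquad0\le b_2\le B\pi_1=\pi_1^{0.7}.$$

If $\nu(b_2)\le q$, take $\psi=1$. The last two terms of (6) then total at most $q$. Otherwise take $\psi=b_2/\nu(b_2)$, which is allowed because $\psi\le\pi_1^{-0.31}\le\ell^{-4}\pi_1^{-0.35}$. The last two terms then total $-e(b_2,b_2)/\nu(b_2)\le0$. In both cases
$$D(h)\le Bp-(1-2\varepsilon)\kappa_1q+q.$$
We gain $0.6q^2\ell\ge\Delta_1/4$.

**Case 2: $q\le\pi_1^{1.01}$.** Let $U$ be the set of vertices whose weighted degree is less than $1-\varepsilon$ times the average. Put $\zeta=1_U-\nu(U)$, and consider the fractional partition
$$f_i=\pi_i\Big(1+\frac\varepsilon2\cdot\frac{\pi_i-q}{\pi_1}\,\zeta\Big). \tag{7}$$
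We have $d(\zeta)\le-\varepsilon\nu(U)$ and $e(\zeta,\zeta)\le d(1_U)+\nu(U)^2\le2\nu(U)$. Let
$$\sigma=\sum_i\pi_i^2(\pi_i-q)=\sum_i\pi_i(\pi_i-q)^2\ge\pi_1^3/2.$$
Since $\sum_i\pi_i^2(\pi_i-q)^2\le\pi_1\sigma$, we obtain
$$Q(f)\le q-\frac{\varepsilon^2\sigma\,\nu(U)}{2\pi_1}.$$
If $\nu(U)>q/(\pi_1\ell^2)$, this gains $\pi_1q/(4\ell^4)\ge\Delta$. So assume that $\nu(U)\le q/(\pi_1\ell^2)$.

Apply Lemma 4 with $B=\ell^{-10}/\pi_1$, with $\psi=1$, and with $z_u=0$ on $U$. Then $t^2=(2-o(1))\ell$. The function $b=b_1+b_2$ is non-negative and vanishes on $U$, so $d(b)\ge(1-\varepsilon)\nu(b)$. Hence (6) gives
$$D(h)\le B\operatorname{avg}_E\rho-(1-2\varepsilon)\sum_{m\ge1}\kappa_m\operatorname{avg}_V\rho^m. \tag{8}$$
We use two choices of vectors outside $U$.

The first is $z_u=\bigoplus_iy_{ui}$. By (3), $\operatorname{avg}_V\rho\ge q-2\pi_1\nu(U)=(1-o(1))q$. The term $m=1$ of (8) gains $2q^2\ell\ge\Delta_1/2$.

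The second is needed only if $\Delta_2\ge\Delta_1/4$. In that case $q\le13\pi_1^2\ell$, and so $\nu(U)=o(\pi_1)$. Let $c(u)=\min\{x_1(u)^{-1/2},\ell^2\}$. Let $z_u$ be $c(u)y_{u1}$, extended to unit length in a new coordinate used by $u$ alone. Then $\rho\ge0$, and $\rho\le\ell^4P$ on the edges.

To check the eigenvalue condition, consider the non-negative matrix $\langle y_{u1},y_{v1}\rangle/\sqrt{x_1(u)x_1(v)}$ on the support of $x_1$. By (2), it has the positive eigenvector $\sqrt{x_1}$ with eigenvalue $s_1$, which is therefore its largest eigenvalue. It dominates the matrix $c(u)c(v)\langle y_{u1},y_{v1}\rangle$ entrywise. The new coordinates add at most $1\le s_1$ to the largest eigenvalue, as required.

Put $r(u)=\langle z_u,y_0\rangle$, which equals $c(u)x_1(u)$ outside $U$. Projecting onto $y_0^{\otimes m}$ gives
$$\operatorname{avg}_V\rho^m=\Big|\frac1n\sum_uz_u^{\otimes m}\Big|^2\ge\nu(r^m)^2.$$
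To gain $\Delta_2$, it now suffices to show that
$$\sum_{m\ge1}\kappa_m\nu(r^m)^2\ge(1-o(1))c_*\pi_1^2\ell^2. \tag{9}$$

Let $S=\{u\notin U:x_1(u)<\ell^{-4}\}$. If $\nu(x_11_S)\ge\pi_1/\ell$, then $\nu(r)\ge\ell\pi_1$, and the term $m=1$ proves (9). Otherwise $\nu(r^2)\ge(1-o(1))\pi_1$, because $r^2=x_1$ outside $S\cup U$.

Let $a$ be the geometric mean of $r^2$ under the probability distribution proportional to $r^2$. Jensen's inequality gives $\nu(r^m)\ge\nu(r^2)a^{(m-2)/2}$ for every $m\ge1$. So for each fixed $J\ge3$, the left side of (9) is at least
$$(1-o(1))\,\pi_1^2t^4\inf_{z>0}\sum_{m=1}^J\frac{z^{m-2}}{m!}.$$
Each of these sums exceeds $1/z+z/6$, so the infima are attained in a fixed compact subset of $(0,\infty)$. There the sums converge uniformly to $(e^z-1)/z^2$ as $J\to\infty$. Since $t^4=(4-o(1))\ell^2$, this proves (9). ∎

To recover all of $\Delta_1$, we first remove the correlations between typical pairs of vertices. The following lemma is the conditioning argument of [5, 17].

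**Lemma 5** *In time $n^{\mathrm{poly}(k)}$ we can find a solution of (2) with value at most $2p$ and with $\operatorname{avg}_V|P-C|\le k^{-60}$.*

*Proof* Let $J=3k^{121}$. Minimize the uncut fraction over the Lasserre relaxation with $J+3$ rounds and with the cardinality constraints [17, Section 3]. Choose $j$ uniformly from $\{0,\dots,J-1\}$, and choose $j$ independent uniform vertices. Sample their subsets from the local distribution and condition on the outcome. This gives a solution of (2) whose expected value is at most $p$.

Let $c_i(u,v)$ be the covariance of the indicators that $u$ and $v$ lie in subset $i$, so that $P-C=\sum_ic_i$. Conditioning on the subset of $v$ lowers $c_i(u,u)$ by at least $c_i(u,v)^2$ in expectation. The mean over $u$ of $\sum_ic_i(u,u)$ always lies in $[0,1]$. Hence $\mathbb E\operatorname{avg}_V\sum_ic_i^2\le1/J$.

By Markov's inequality, some outcome has value at most $2p$ and $\operatorname{avg}_V\sum_ic_i^2\le3/J$. For it, the Cauchy–Schwarz inequality gives $\operatorname{avg}_V|P-C|\le\sqrt{3k/J}=k^{-60}$. We find such an outcome by enumeration. ∎

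*Proof of Theorem 1(a)* If $n<k^{60}$, solve the instance by enumeration. Otherwise, by part (b), it suffices to gain $\Delta_1$. Take the solution of Lemma 5. By Lemma 3 we may assume that $d(\varphi)\ge(1-\varepsilon)q$.

Extend each $\bar z_u$ to a unit vector $z_u$ in a coordinate of its own. The inner products $\rho(u,v)$ equal $P(u,v)-C(u,v)$ for $u\ne v$. Since $1/k\le\pi_1$, we have $\operatorname{avg}_V|\rho|\le2\pi_1^{60}$.

Fix $i\in I$. Put $a=\ell^{12}\pi_i$, and define $t$ by $\Pr[N\ge t]=a$ for a standard normal $N$. Then $t^2=(2-o(1))\ln(1/\pi_i)$ and $1\le t^2\le6\ell$. Let $\xi_1,\dots,\xi_k$ be independent of each other and of $g$. Each equals $t$ with probability $1/(1+t^2)$ and $-1/t$ otherwise, and so has mean $0$ and variance $1$. Define
$$\Lambda(u)=1+t\sum_jx_j(u)\xi_j,\qquad F(u)=\Lambda(u)\,\frac{1[\langle g,z_u\rangle\ge t]}a,\qquad R=\nu(F)-1.$$
Then $0\le\Lambda\le1+t^2$, so $0\le F\le\ell^{-10}/\pi_i$. Also $\mathbb EF(u)=1$ and $\mathbb E\Lambda(u)\Lambda(v)=1+t^2C(u,v)$.

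Let $a^2K(\rho)$ be the probability that two standard normal variables with correlation $\rho$ both exceed $t$. For $\rho\ge0$, the Hermite expansion gives $K(\rho)\le1+\rho/a$. For $\rho=-r\in(-1,0]$, compare their joint density at $s,s'\ge t$ with the product density. The ratio is
$$\frac1{\sqrt{1-r^2}}\exp\Big(-\frac{r^2(s^2+s'^2)+2rss'}{2(1-r^2)}\Big)\le\frac{e^{-t^2r/(1-r)}}{\sqrt{1-r^2}}\le e^{-t^2r}.$$
So $K(\rho)\le e^{t^2\rho}$ for $-1\le\rho\le0$. Since $t^2\le1/a$, the two bounds imply
$$K(P-C)\le e^{-t^2C}+P/a,$$
whatever the sign of $P-C$. Using $(1+z)e^{-z}\le1$, we obtain, for $u\ne v$,
$$\mathbb EF(u)F(v)=(1+t^2C)K(P-C)\le1+\frac{\ell^{-10}}{\pi_i}P(u,v). \tag{10}$$

Write $R=X+Z$, where $X=t\sum_j\pi_j\xi_j$ and $Z=\nu(F-\Lambda)$. Then $\mathbb E[Z\mid\xi]=0$, and
$$\mathbb EZ^2=\operatorname{avg}_V(1+t^2C)(K(\rho)-1)\le\frac{1+t^2}a\operatorname{avg}_V|\rho|\le2\pi_1^{57}.$$
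Chebyshev's inequality for $Z$ and Hoeffding's inequality for $X$ give
$$\Pr[|R|>\varepsilon]\le8\ell^2\pi_1^{57}+2\exp\Big(-\frac{\varepsilon^2}{2(1+t^2)^2q}\Big)\le\pi_1^{50}.$$
Also $|R|\le\pi_1^{-3}$. Hence $h_i=F-1-R$ is a perturbation for subset $i$.

We have $\mathbb EX^2=t^2q$ and $\mathbb E[X\,d(F-1)]=t^2d(\varphi)$. The terms of $D(h_i)$ that involve $Z$ are $O(\pi_1^{25})$. With (10), this gives
$$D(h_i)\le\frac{2\ell^{-10}p}{\pi_i}-t^2\big(2d(\varphi)-q\big)+O(\pi_1^{25})\le\frac{2\ell^{-10}p}{\pi_i}-(2-o(1))\,q\ln\frac1{\pi_i}.$$
The subsets outside $I$ contribute at most $3\ell\pi_1^3=o(M)$ to $M$. Lemma 2 therefore gains $2qM=\Delta_1$. ∎

## 4 Limits on approximation

A unique game is a biregular bipartite graph with a permutation $\sigma_{uv}$ of $\{1,\dots,J\}$ on each edge $uv$. A labeling $L$ satisfies the edge if $\sigma_{uv}(L(v))=L(u)$. The Unique Games Conjecture [13] asserts that, for every $\eta>0$ and some $J$, it is NP-hard to distinguish two cases. In the *yes* case some labeling satisfies a $1-\eta$ fraction of the edges. In the *no* case none satisfies more than an $\eta$ fraction.

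**Theorem 2** *Assume the Unique Games Conjecture. There is an absolute constant $c_0$ such that, for every fixed rational profile with $\pi_1$ sufficiently small, it is NP-hard to attain the ratio $1-q+c_0\Delta$ on instances with that profile. Along a sequence of profiles with $\pi_1\to0$, the term $c_0\Delta$ can be replaced by*

(i) $(1+o(1))\Delta_1$, *if $\pi_1^2\ell=o(q)$;*

(ii) $(1+o(1))\Delta_2$, *if at most $\ell$ shares are as large as $\pi_1^5$.*

The condition in (i) holds, for example, whenever the largest capacity is $o(\sqrt{k/\ln k})$ times the average.

We use two known results. Let $\Gamma_r(\mu)$ be the probability that two standard normal variables with correlation $-r$ both lie below their $\mu$-quantile.

The first result is Theorem 3.1 of Dinur, Mossel and Regev [7]. Let $T$ be a symmetric Markov operator on a finite set $\Omega$, with norm $r<1$ on functions of mean zero. For every $\eta>0$ there are $\delta>0$ and $D$ with the following property. If $f:\Omega^J\to[0,1]$ has all its influences of degree at most $D$ below $\delta$, then $\langle f,T^{\otimes J}f\rangle\ge\Gamma_r(\mathbb Ef)-\eta$. These influences are convex in $f$, and their sum is at most $D$.

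The second is Borell's reverse hypercontractive inequality [6]. If $N,N'$ are standard normal with correlation $r\in[0,1)$ and $f,f'\ge0$, then $\mathbb Ef(N)f'(N')\ge\|f\|_{1-r}\|f'\|_{1-r}$. Applied to opposite half-lines, it gives $\Gamma_r(\mu)\ge\mu^{2/(1-r)}$.

**Lemma 6** *Let $(p_j)$ be a rational probability vector with largest entry $a\le1/4$. Put $\gamma=2a/(1-3a)$ and let $\eta>0$. A unique game with a sufficiently small error parameter can be transformed in polynomial time into a weighted graph, possibly with loops, with the following properties.*

- *In the yes case, some partition with $\nu(V_j)=p_j$ has cost at most $\eta$.*
- *In the no case, $e(f,f)\ge\nu(f)^{2+\gamma}-\eta$ for every $f:V\to[0,1]$.*

*Proof* Color a finite set $\Omega$ so that a fraction $p_j$ has color $j$. Put
$$\theta_j=\frac\beta{1-2p_j},\qquad\beta=\Big(1+\sum_j\frac{p_j}{1-2p_j}\Big)^{-1}\le\frac12.$$
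Let $T$ move from a point of color $j$ to each point of color $l\ne j$ with probability $(\theta_j+\theta_l)/|\Omega|$. This is Durbin's scheme for sampling two distinct units [8]. It is symmetric, and its row sums are $\theta_j(1-2p_j)+\sum_lp_l\theta_l=1$.

If $f$ has mean zero, and mean $f_j$ on color $j$, then $\langle f,Tf\rangle=-2\sum_jp_j^2\theta_jf_j^2$. So the norm $r$ of $T$ on such functions is at most $a/(1-2a)$. In particular $2/(1-r)\le2+\gamma$.

We now follow [14]. The vertices are the pairs $(v,\omega)$, where $v$ is a right vertex of the game and $\omega\in\Omega^J$. To draw an edge, choose a left vertex $u$ and two independent neighbors $v,v'$. Choose $\omega$ uniformly, and obtain $\omega'$ from it by $T^{\otimes J}$. Join $(v,\omega\circ\sigma_{uv})$ to $(v',\omega'\circ\sigma_{uv'})$.

In the yes case, give $(v,\omega)$ the color of $\omega_{L(v)}$. The proportions are exactly $p_j$. An edge is cut whenever both $uv$ and $uv'$ are satisfied.

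In the no case, let $f^u(\omega)$ be the mean of $f(v,\omega\circ\sigma_{uv})$ over the neighbors $v$ of $u$. Then $e(f,f)$ is the mean over $u$ of $\langle f^u,T^{\otimes J}f^u\rangle$, and $\nu(f)$ is the mean of $\mathbb Ef^u$. Take $\delta$ and $D$ for the error $\eta/2$.

Suppose that more than an $\eta/2$ fraction of the $f^u$ have a coordinate of low-degree influence at least $\delta$. Label each such $u$ with that coordinate. By convexity, the corresponding coordinate of $f(v,\cdot)$ has influence at least $\delta/2$ for at least a $\delta/2$ fraction of the neighbors $v$. Each $v$ has at most $2D/\delta$ coordinates of that influence, and we label it with a random one. This satisfies an expected fraction at least $\eta\delta^2/(8D)$ of the edges, which is impossible if the error parameter of the game is small enough.

The two quoted results now show that $e(f,f)$ is at least the mean of $(\mathbb Ef^u)^{2+\gamma}$, less $\eta$. Jensen's inequality completes the proof. ∎

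*Proof of Theorem 2* For a group of subsets with total share $\mu$, a *block* is the graph of Lemma 6 for the proportions $\pi_j/\mu$. All blocks come from the same unique game. We replace their vertices by many copies, dividing the weights evenly, so that a block holds a fraction $\mu$ of all $n$ vertices. The capacities are $\pi_in$, so every solution has $\nu(V_i)=\pi_i$. A set of copies defines a function with values in $[0,1]$, to which Lemma 6 applies.

We specify the weights by the form $\mathcal E(f)=\sum_{u,v}w(u,v)f(u)f(v)$. The cost of a solution is $\sum_i\mathcal E(1_{V_i})/\mathcal E(1)$. Once the profile is fixed, $\eta$ can be made arbitrarily small. So can the total weight of the loops, which we delete. We omit both errors below.

**The general bound and (i).** Let $\lambda\in[1/\ell,1/4]$ and $m=11\ell/\lambda^2$, so that $m\pi_1\le1$. Scan the shares in decreasing order, closing a group as soon as its total is at least $m$ times its first share. Add any remaining shares to the last closed group.

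Let group $c$ have total $\mu_c$ and first share $\pi^{(c)}$. Then $\mu_c\le(m+1)\pi^{(c)}$, except that the last group may be larger by $m\pi^{(c)}$. For $c\ge2$ we have $m(\pi^{(c)})^2\le\pi^{(c)}\mu_{c-1}$, which is at most the sum of the squared shares in group $c-1$. Hence
$$\sum_c\mu_c\pi^{(c)}\le(1+1/m)q+(2m+1)\pi_1^2. \tag{11}$$
The exponent of block $c$ satisfies $\gamma_c\le2/(m-3)$ and $\gamma_c=(2+O(\lambda))\pi^{(c)}/\mu_c$.

Let $e_c$ be the edge form of block $c$, and let $f_c$ be the mean of $f$ on that block. Join different blocks by complete bipartite graphs, with weights given by
$$\mathcal E(f)=\sum_{c\ne c'}\mu_c\mu_{c'}(1-\lambda\mu_c-\lambda\mu_{c'})f_cf_{c'}+\sum_c\mu_c^2(1+\lambda-2\lambda\mu_c)\,e_c(f,f).$$
All weights are non-negative, and $\mathcal E(1)=1-\lambda\sum_c\mu_c^2\ge1-\lambda$. In the yes case, we partition each block among the subsets of its own group, and the cost is arbitrarily small.

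Consider the no case, and let $f=1_{V_i}$ with $\pi_i\ge\pi_1^5$. Lemma 6 and $f_c^{2+\gamma_c}\le f_c^2$ give
$$\mathcal E(f)\ge\pi_i^2+\sum_c\mu_c^2\Big[(1+\lambda)f_c^{2+\gamma_c}-f_c^2-2\lambda\pi_if_c\Big].$$
Fix $c$, and write $f_c=\pi_iy$ and $z=\gamma_c\ln(1/\pi_i)$. Then $z\le10\ell/(m-3)\le\lambda^2$ and $\gamma_c\le z/\ell\le\lambda z$. For $y>0$,
$$f_c^{\gamma_c}\ge1-z+\gamma_c\ln y\ge1-z+\gamma_c(1-1/y).$$
Since $y^2-y\ge-1/4$, the bracket divided by $\pi_i^2$ is at least
$$-\lambda+\lambda(y-1)^2-(1+\lambda)zy^2-\gamma_c\ \ge\ -\lambda-\frac{\lambda(1+\lambda)z}{\lambda-(1+\lambda)z}-\gamma_c\ \ge\ -\lambda-(1+O(\lambda))z.$$
This lower bound also holds for $y=0$. Therefore
$$\mathcal E(1_{V_i})\ge\pi_i^2\,\mathcal E(1)-(1+O(\lambda))\,\pi_i^2\ln\frac1{\pi_i}\sum_c\mu_c^2\gamma_c.$$
The shares below $\pi_1^5$ contribute at most $\pi_1^5$ to $q$. Summing over the other shares and using (11), we find that every solution has cost at least
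$$q-\pi_1^5-(1+O(\lambda))\Delta_1-O(\lambda^{-2}\pi_1^2\ell M).$$
For $\lambda=1/4$ this is $q-O(\Delta)$, by (1). If $\pi_1^2\ell=o(q)$, take $\lambda=\max\{1/\ell,(\pi_1^2\ell/q)^{1/3}\}$. The cost is then at least $q-(1+o(1))\Delta_1$, which proves (i).

**Part (ii).** The minimizer $z_*$ of $(e^z-1)/z^2$ satisfies $z_*=2(1-e^{-z_*})<2$. Call a share *large* if it is at least $\pi_1^5$. The large shares total at most $\ell\pi_1$. Form one group from them, adding other shares until its total $\mu$ first reaches $2\ell\pi_1/z_*$. Its block has exponent $\gamma=(1+o(1))z_*/\ell$. Put
$$\theta=\pi_1/\ell,\qquad\kappa=\theta^{-\gamma}=e^{z_*}+o(1).$$
Join uniformly all pairs of vertices that do not both lie in the block. With $e_1$ and $f_1$ referring to the block, the weights are given by
$$\mathcal E(f)=\nu(f)^2-\mu^2f_1^2+\kappa\mu^2e_1(f,f),\qquad\mathcal E(1)=1+(\kappa-1)\mu^2.$$

In the yes case, we divide the vertices outside the block arbitrarily among the remaining subsets. The cost is at most $\pi_1^5=o(\Delta_2)$.

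In the no case, note that $\kappa f_1^{2+\gamma}-f_1^2$ is non-negative when $f_1\ge\theta$, and at least $-\theta^2$ otherwise. So each large share has $\mathcal E(1_{V_i})\ge\pi_i^2-\mu^2\theta^2$. Every solution therefore has cost at least
$$\frac{q-\pi_1^5-\ell\mu^2\theta^2}{1+(\kappa-1)\mu^2}=q-(1+o(1))\,q\mu^2(\kappa-1)=q-(1+o(1))\Delta_2.\qquad∎$$

**Corollary 1** *Fix $\delta>0$, and consider a fixed rational profile with $\pi_1$ sufficiently small in terms of $\delta$. If $kq-1\le(2-\delta)\ln k/k$, a ratio above $1-1/k$ is attainable in randomized polynomial time. If $kq-1\ge(2+\delta)\ln k/k$, the ratio $1-1/k$ is NP-hard to attain under the Unique Games Conjecture.*

*Proof* We have $q-1/k=\sum_i(\pi_i-1/k)^2$, and $k\ge1/\pi_1$ is large. Suppose first that $q-1/k\le(\ln k)^3/k^2$. Then $\pi_1\le(1+(\ln k)^{3/2})/k$. Hence $\pi_1^2\ell=o(q)$, and $\Delta=\Delta_1=(2+o(1))\ln k/k^2$ by (1). Both claims follow from Theorems 1(a) and 2(i).

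Otherwise we show that $c_0\Delta<q-1/k$, so that Theorem 2 applies. By (1), $\Delta\le7q^2\ln^2(1/q)$. If $q\le2/k$, this is $O((\ln k)^2/k^2)$. If $q>2/k$, it is $o(q)$, while $q-1/k>q/2$. ∎

Two gaps remain for small shares. Outside the ranges (i) and (ii), our bounds on the advantage differ by a constant factor. We also do not know whether the factor $1/4$ in Theorem 1(b) can be removed while keeping the running time polynomial in $k$.
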